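# Exchangeability forces the Poisson law of the convergent Indian buffet process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Ohn's convergent Indian buffet process (CIBP), the number of features is Poisson with a mean that increases to a finite limit. We prove the same law for every exchangeable feature allocation that has finitely many features and independent numbers of new features, provided no feature is universal or contained in another. We assume neither Poisson increments, nor finite moments, nor conditional independence of the features. More generally, if the number of features grows more slowly than logarithmically, all increments after the first are compound Poisson, and we determine the possible laws. The logarithmic threshold is sharp. We also prove that the CIBP is the only exchangeable buffet process with its rule for new dishes.

## 1 Introduction

This paper asks which feature allocation models share the Poisson law of the convergent Indian buffet process. The Indian buffet process (IBP) of [8] and its extensions [15, 14] let customers (objects) choose dishes (features) in turn. In the variant $\mathrm{CIBP}(\gamma,\alpha,\kappa)$ of Ohn [12], with $\gamma,\alpha>0$ and $\kappa\ge0$, customer $j$ takes each dish chosen $k\ge1$ times before with probability $(k+\alpha)/(j+\kappa+\alpha)$, independently. She then takes an independent Poisson number of new dishes with mean
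$$\gamma\,\mathsf B(\alpha+1,\kappa+j)/\mathsf B(\alpha,\kappa+1),\tag{1.1}$$
where $\mathsf B$ is the beta function. Ohn's main result [12, Proposition 2.1] is that the number $K_p$ of features among $p$ objects satisfies
$$K_p\sim\mathrm{Poisson}\Big(\gamma\Big[1-\int(1-q)^pF(dq)\Big]\Big)\tag{1.2}$$
with $F=\mathrm{Beta}(\alpha,\kappa+1)$. Hence $K_p$ converges in law to $\mathrm{Poisson}(\gamma)$.

The extensions known to us concern *frequency models* [3], in which the entries of the binary matrix are independent given a random frequency for each feature. James [9] treats frequencies that form a Poisson process. Ghilotti, Camerlenghi and Rigon [7] find the law and the limit of $K_p$ for the product-form models classified in [1]. The closest result is due to Beraha, Camerlenghi and Ghilotti [2, Theorem 4(i)]. They consider frequency models with $\sigma$-finite factorial moment measures, and show that the predictive law of the labelled new features depends only on the sample size exactly when labels and frequencies form a Poisson process. Outside frequency models the picture changes. The Chinese restaurant process has independent Bernoulli increments, and Nacu [11] proved that it is the only exchangeable partition with independent increments.

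We allow arbitrary dependence between features, and show that the growth of $K_p$ separates these two behaviours. Below logarithmic growth, exchangeability and independent increments force a compound Poisson law (Theorem 2.1). In the convergent case this gives a necessary and sufficient condition for (1.2) (Corollary 2.2). For buffet processes we also recover the whole model, so that conditional independence, which [2] assumes, becomes a conclusion (Theorem 3.1). Unlike [2], we do not consider informative labels.

### 1.1 Feature allocations and buffet processes

A *feature allocation* $\Xi$ is a random multiset of nonempty subsets of $\mathbb N$, called features, such that each $j\in\mathbb N$ lies in finitely many of them. Features are always counted with multiplicity. For $\emptyset\ne S\subseteq[n]:=\{1,\dots,n\}$, put
$$K^n_S=\#\{B\in\Xi:B\cap[n]=S\},\qquad K_n=\sum_SK^n_S,\qquad N_n=K_n-K_{n-1}=K^n_{\{n\}},$$
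with $K_0=0$ and $K_\infty=\lim K_n$. The counts $K^n_S$ determine $\Xi$.

**Definition 1.** The allocation $\Xi$

- is *exchangeable* if, for each $n$, the law of $(K^n_S)_S$ is invariant under permutations of $[n]$;
- has *independent increments* if $N_1,N_2,\dots$ are independent;
- is a *buffet process* if, for each $n$, $N_n$ is independent of $(K^n_S)_{S\ne\{n\}}$.

In a buffet process each customer picks old dishes by an arbitrary rule, and then takes an independent number of new dishes from an arbitrary law. In particular $N_n$ is independent of the allocation restricted to $[n-1]$, so the increments are independent.

Let $\mathcal M$ be the set of measures $\nu(dq,dm)$ on $(0,1)\times\mathbb N$ with $\int q\,d\nu<\infty$.

**Definition 2.** For $\nu\in\mathcal M$, the *Poisson allocation* $\mathrm{PA}(\nu)$ is generated as follows. Draw a Poisson process with intensity $\nu$. For each of its points $(q,m)$, draw a set containing each $j$ independently with probability $q$, and include $m$ copies of that set.

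By the marking theorem, under $\mathrm{PA}(\nu)$ the counts $(K^n_S)_S$ are independent for each $n$. So $\mathrm{PA}(\nu)$ is an exchangeable buffet process, and
$$\mathsf E u^{N_j}=\exp\Big\{-\int(1-u^m)\,q(1-q)^{j-1}\,d\nu\Big\},\qquad 0<u<1.\tag{1.3}$$

### 1.2 Organization

Section 2 determines the law of the number of features and proves that the threshold is sharp. Section 3 states the representation of buffet processes, and Section 4 applies both results to the CIBP. The proofs for Section 3 are in Section 5, and Section 6 has closing remarks.

### 1.3 Notation

A feature is *universal* if it equals $\mathbb N$. We write $m(B)=\#\{B'\in\Xi:B'\subseteq B\}\ge1$ for the number of features contained in the feature $B$.

For exchangeable $\Xi$ we use the labelling device behind the paintbox representations of [3, 4]. Give the features independent uniform labels in $[0,1]$, and let $X_j$ be the finite set of labels of object $j$. By de Finetti's theorem, the $X_j$ are i.i.d. given a random law $Q$. With $X\sim Q$, put
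$$q_a=Q(a\in X),\qquad\mathcal A=\{a:q_a>0\},\qquad B_a=\{j\ge1:a\in X_j\}.$$
The set $\mathcal A$ is countable because $X$ is finite. Conditioning on $Q$ and using the strong law, we have the following almost surely.

- Each Boolean combination of finitely many $B_a$, $a\in\mathcal A$, has asymptotic frequency equal to the $Q$-probability of the corresponding event. It is empty if that probability is zero.
- Each label outside $\mathcal A$ occurs at most once. Either no such label occurs or infinitely many do.

Thus every feature $B$ has a frequency $q(B)$. It equals $0$ exactly for singletons and $1$ exactly for universal features. There are no singletons when $K_\infty<\infty$.

## 2 Properties

### 2.1 Distribution of the number of features

Our main result holds under the condition
$$\liminf_{j\to\infty}\ j\,\mathsf P(N_j>0)=0.\tag{2.1}$$
For independent increments, (2.1) holds whenever $\liminf K_p/\log p=0$ with positive probability, and in particular whenever $\mathsf P(K_\infty<\infty)>0$. Indeed, if $\mathsf P(N_j>0)\ge c/j$ for all large $j$, the strong law for independent events gives $\liminf K_p/\log p\ge c$ almost surely.

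**Theorem 2.1.** *Let $\Xi$ be exchangeable with independent increments, and assume (2.1).*

1. *There is a unique $\nu\in\mathcal M$ such that (1.3) holds for every $j\ge2$.*
2. *If $\nu$ is finite, then $K_\infty<\infty$ a.s. Otherwise $K_\infty=\infty$ a.s.*
3. *If $\nu$ is finite, then for Borel $C\subseteq(0,1)$ and $m\in\mathbb N$,*
$$m\,\nu(C\times\{m\})=\mathsf E\,\#\{B\in\Xi:q(B)\in C,\ m(B)=m\}.\tag{2.2}$$
*If also a.s. no feature is universal, then (1.3) holds for $j=1$, and*
$$\mathsf Eu^{K_p}=\exp\Big\{-\int(1-u^m)\big(1-(1-q)^p\big)\,d\nu\Big\},\qquad p\in\mathbb N\cup\{\infty\}.\tag{2.3}$$

Every $\nu\in\mathcal M$ occurs, by Definition 2. The exception $j=1$ is necessary, because any independent number of universal features can be added without affecting the hypotheses.

**Corollary 2.2.** *Let $\Xi$ be exchangeable with independent increments. Suppose that $\mathsf P(K_\infty<\infty)>0$ and that a.s. no feature is universal. The following are equivalent.*

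- *(a) Almost surely no feature is contained in another, that is, $m(B)=1$ for all $B\in\Xi$.*
- *(b) $K_p$ is Poisson for some $p\in\mathbb N\cup\{\infty\}$.*
- *(c) There are $\gamma\in[0,\infty)$ and a probability measure $F$ on $(0,1)$ such that (1.2) holds for all $p$.*

*In this case one can take $\gamma F=\mathsf E\sum_B\delta_{q(B)}$. The mean of $K_p$ increases to $\gamma$, and $K_p\uparrow K_\infty\sim\mathrm{Poisson}(\gamma)$.*

*Proof.* Theorem 2.1 applies with $\nu$ finite, and all frequencies lie in $(0,1)$. By (2.2), (a) says that $\nu$ is carried by $\{m=1\}$. Then (2.3) gives (c) and the last assertions. Clearly (c) implies (b). Under (b), the coefficients of $u^m$, $m\ge2$, in the exponent of (2.3) vanish, so $\nu$ is carried by $\{m=1\}$. ∎

We turn to the theorem. For $0<u<1$ and $0\le t\le n\le\infty$ with $t$ finite, define
$$g_j(u)=\mathsf Eu^{N_j},\qquad h_j(u)=\frac{\mathsf E[N_ju^{N_j}]}{g_j(u)}=\frac{ug_j'(u)}{g_j(u)},\qquad G_{t,n}(u)=\prod_{j=t+1}^{n}g_j(u).$$
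Following the classical criterion for compound Poisson laws [13, Chapter II], we aim to show that $h_j$ is a power series with nonnegative coefficients. The key is an exact identity.

**Lemma 2.3.** *Let $\Xi$ be exchangeable with independent increments. For each $u\in(0,1)$ there is a finite measure $\rho_u$ on $[0,1]$ such that*
$$h_j(u)=\int(1-q)^{j-1}\rho_u(dq),\qquad j\ge1,\tag{2.4}$$
*and, for $0\le t<n\le l<\infty$ and $S=\{t+1,\dots,n\}$,*
$$\mathsf E\big[K^n_S\,u^{K_l-K_t}\big]=G_{t,l}(u)\int q^{n-t-1}(1-q)^t\rho_u(dq).\tag{2.5}$$
*One may take $l=\infty$ if $K_\infty<\infty$ a.s., and $u=1$ if $\mathsf EN_1<\infty$.*

*Proof.* For $T\subseteq S\setminus\{n\}$, let $L_T$ count the features that contain $n$ and are disjoint from $[t]\cup T$. By inclusion–exclusion, $K^n_S=\sum_T(-1)^{|T|}L_T$. Since $L_T\le K_l-K_t$, the variable $L_Tu^{K_l-K_t}$ is bounded for $u<1$. For $u=1$ its mean is at most $\mathsf EN_1$.

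Let $|T|=i$. Choose a permutation of $S$ that sends $T$ to $\{t+1,\dots,t+i\}$ and $n$ to $t+i+1$. It turns $L_T$ into $N_{t+i+1}$ and leaves $K_l-K_t$ unchanged. Exchangeability and independence therefore give $\mathsf E[L_Tu^{K_l-K_t}]=G_{t,l}(u)h_{t+i+1}(u)$. Hence
$$\mathsf E\big[K^n_Su^{K_l-K_t}\big]=G_{t,l}(u)\sum_{i=0}^{n-t-1}(-1)^i\binom{n-t-1}{i}h_{t+i+1}(u).$$
As $G_{t,l}(u)>0$, all these alternating sums are nonnegative. By Hausdorff's theorem [6, Section VII.3], a sequence with this property is the moment sequence of a unique finite measure on $[0,1]$. This gives (2.4). Substituting (2.4) in the display gives (2.5). ∎

*Proof of Theorem 2.1.* **Step 1: counting contained features.** Put
$$q_n(B)=|B\cap[n]|/n,\qquad m_n(B)=\#\{B'\in\Xi:\emptyset\ne B'\cap[n]\subseteq B\}.$$
For continuous $f\ge0$ on $[0,1]$, let
$$A_n(f,u)=\mathsf E\sum_{B\ni1}f(q_n(B))\,u^{m_n(B)}=\sum_{1\in S\subseteq[n]}f\Big(\frac{|S|}n\Big)\,\mathsf E\Big[K^n_S\,u^{\sum_{\emptyset\ne T\subseteq S}K^n_T}\Big].$$
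The last expectation depends on $S$ only through $k=|S|$. For $S=\{n-k+1,\dots,n\}$ the exponent is $K_n-K_{n-k}$. Thus (2.5) yields
$$A_n(f,u)=\int\sum_{k=1}^n\binom{n-1}{k-1}q^{k-1}(1-q)^{n-k}f\Big(\frac kn\Big)G_{n-k,n}(u)\,\rho_u(dq).\tag{2.6}$$
In particular $A_n(1,u)\le h_1(u)$.

**Step 2: long stretches without new features.** The probabilities $\pi_j=\mathsf P(N_j>0)$ are nonincreasing. Indeed, $N_{j+1}$ is at most the number of features that contain $j+1$ and miss $[j-1]$, and this number has the law of $N_j$.

By (2.1), choose integers $t_r\ge r$ with $t_r\pi_{t_r}\le r^{-2}$, and set $n_r=rt_r$. For $t_r\le t\le n_r$,
$$1\ge G_{t,n_r}(u)\ge1-n_r\pi_{t_r}\ge1-1/r.$$
Let $\mathcal C$ be the class of continuous $f\ge0$ on $[0,1]$ that vanish near $1$. For $f\in\mathcal C$ and large $r$, $f(k/n_r)\ne0$ implies $n_r-k\ge t_r$. The law of large numbers for the binomial weights in (2.6) and dominated convergence now give
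$$A_{n_r}(f,u)\to\int f\,d\rho_u,\qquad f\in\mathcal C,\ 0<u<1.\tag{2.7}$$

**Step 3: positivity.** For $m\ge1$, define a measure on $[0,1]$ by
$$\sigma_{m,n}=\mathsf E\sum_{B\ni1}\mathbf 1(m_n(B)=m)\,\delta_{q_n(B)}.$$
Then $A_n(f,u)=\sum_mu^m\int f\,d\sigma_{m,n}$, and $\sigma_{m,n}([0,1])\le v^{-m}h_1(v)$ for every $v\in(0,1)$. By a diagonal argument, along a subsequence of $(n_r)$ each $\sigma_{m,n}$ converges weakly to a measure $\sigma_m$. The bound with $v\in(u,1)$ lets us pass to the limit in the series. By (2.7),
$$\rho_u=\sum_{m\ge1}u^m\sigma_m\quad\text{on }[0,1),\qquad0<u<1.$$

Since $\pi_j\to0$ and $h_j(u)\le\pi_j(1-\pi_j)^{-1}\sup_{x\ge0}xu^x$, we have $\rho_u(\{0\})=\lim_jh_j(u)=0$. Define $\nu(dq,\{m\})=\sigma_m(dq)/(mq)$ for $q\in(0,1)$. Then (2.4) becomes
$$\frac{ug_j'(u)}{g_j(u)}=\int mu^mq(1-q)^{j-1}d\nu+\mathbf 1(j=1)\,\rho_u(\{1\}).\tag{2.8}$$
Divide by $u$ and integrate, using $g_j(1-)=1$. For $j\ge2$ this gives (1.3). For $j=1$ it gives $\int(1-2^{-m})q\,d\nu\le-\log g_1(1/2)<\infty$, so $\nu\in\mathcal M$.

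The coefficients of $u^m$ in $\log g_j$, $j\ge2$, determine all moments of the finite measure $q(1-q)\nu(dq,\{m\})$. So $\nu$ is unique, and part 1 is proved.

**Step 4: convergence.** For $j\ge2$ we have $\pi_j=1-e^{-\ell_j}$, where $\ell_j=\int q(1-q)^{j-1}d\nu$. Since $\sum_{j\ge2}\ell_j=\int(1-q)\,d\nu$ and $\int q\,d\nu<\infty$, the series $\sum\pi_j$ converges exactly when $\nu$ is finite. The Borel–Cantelli lemmas give part 2.

**Step 5: identification of $\nu$.** Let $\nu$ be finite, so that $K_\infty<\infty$ a.s. Put
$$m_n'(B)=m_n(B)+K_\infty-K_n=\#\{B'\in\Xi:B'\cap[n]\subseteq B\}.$$
There are finitely many features, so $m_n'(B)\downarrow m(B)$. Define $A_n'$ like $A_n$, with $m'_n$ in place of $m_n$. Repeating Step 1 with $l=\infty$ in (2.5) gives $A_n'(f,u)=G_{n,\infty}(u)A_n(f,u)$, where $G_{n,\infty}(u)\to1$.

With $f=1$, monotone convergence shows that $\mathsf E\sum_{B\ni1}u^{m(B)}\le h_1(u)<\infty$. We may therefore use dominated convergence in $A'_n$. Together with (2.7), it gives for $f\in\mathcal C$
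$$\int mu^mqf(q)\,d\nu=\mathsf E\sum_{B\ni1}f(q(B))u^{m(B)}=\mathsf E\sum_Bq(B)f(q(B))u^{m(B)}.$$
The last equality follows by conditioning on $Q$, which determines $q(B_a)$ and $m(B_a)$ because there are no singletons. Comparing coefficients of $u^m$ proves (2.2).

Finally, suppose that no feature is universal. Then $K^n_{[n]}u^{K_n}$ is uniformly bounded and eventually zero. Also $G_{0,n}(u)\ge\mathsf Eu^{K_\infty}>0$. By (2.5) with $t=0$,
$$\rho_u(\{1\})=\lim_n\int q^{n-1}d\rho_u=\lim_n\frac{\mathsf E[K^n_{[n]}u^{K_n}]}{G_{0,n}(u)}=0.$$
So (2.8) gives (1.3) for $j=1$ as well. Multiplying over $j\le p$ gives (2.3). ∎

### 2.2 Connection to the Chinese restaurant process

The blocks of the Chinese restaurant process $\mathrm{CRP}(\theta)$, $\theta>0$, form an exchangeable allocation with no universal or nested features. Its increments are independent Bernoulli variables with means $\theta/(\theta+j-1)$; see [11]. They are not compound Poisson, while
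$$j\,\mathsf P(N_j>0)\to\theta,\qquad K_p/\log p\to\theta\quad\text{a.s.}$$
Hence Theorem 2.1 becomes false if (2.1) is relaxed to $\lim j\,\mathsf P(N_j>0)\le\varepsilon$, for any $\varepsilon>0$.

The variance of a compound Poisson law is at least its mean. The next result bounds the failure of this inequality at logarithmic growth, and shows that the CRP is extremal.

**Proposition 2.4.** *Let $\Xi$ be exchangeable with independent increments. Suppose that $\mathsf EN_1^2<\infty$ and $\theta:=\limsup_jj\,\mathsf EN_j<\infty$. For real $s>1$ let $\lambda(s)=\int(1-q)^{s-1}\rho_1(dq)$, so that $\lambda(j)=\mathsf EN_j$. Then*
$$\operatorname{Var}N_j\ge\lambda(j)+\theta\lambda'(j),\qquad j\ge2.$$
*Under $\mathrm{CRP}(\theta)$, equality holds for every $j\ge2$.*

*Proof.* Fix $u\in(0,1)$ and $c>\theta(1-u)$. For large $j$,
$$g_j(u)\ge1-(1-u)\mathsf EN_j\ge(1-1/j)^c.$$
So $G_{t,n}(u)\ge(t/n)^c$ for large $t$. Also $A_n(f,u)\le uA_n(f,1)$, since $m_n(B)\ge1$ when $1\in B$. For $f\in\mathcal C$, letting $n\to\infty$ in (2.6) gives
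$$\int f(q)(1-q)^c\,d\rho_u\le u\int f\,d\rho_1.$$
Letting $c\downarrow\theta(1-u)$, we get $\rho_u\le u(1-q)^{-\theta(1-u)}\rho_1$ on $[0,1)$. Therefore
$$h_j(u)\le u\,\lambda\big(j-\theta(1-u)\big)$$
for $j\ge2$ and $u$ near $1$, with equality at $u=1$. Compare left derivatives at $1$, where $h_j'(1-)=\operatorname{Var}N_j$. This proves the inequality.

For the CRP, $\lambda(s)=\theta/(\theta+s-1)$. Then $\lambda+\theta\lambda'=\lambda-\lambda^2$, which is the Bernoulli variance. ∎

## 3 Hierarchical representation

Theorem 2.1 describes the counts $K_p$. For buffet processes the whole allocation is determined. The proofs for this section are given in Section 5.

**Theorem 3.1.** *Let $\Xi$ be an exchangeable buffet process that a.s. has no singleton and no universal feature. Assume one of the following:*

- *(a) $K_\infty<\infty$ a.s.;*
- *(b) $\mathsf EN_1<\infty$ and $\operatorname{Var}N_2=\mathsf EN_2$.*

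*Then $\Xi\sim\mathrm{PA}(\nu)$ for some $\nu\in\mathcal M$. In case (a), $\nu$ is finite. In case (b), $\nu$ is carried by $\{m=1\}$.*

Case (b) needs no growth condition. It shows that the rule for new dishes determines the rule for old dishes.

**Corollary 3.2.** *Let $\mu$ be a measure on $(0,1)$ with $\int q\,d\mu<\infty$. Then $\mathrm{PA}(\mu\otimes\delta_1)$ is the only exchangeable buffet process with*
$$\mathsf EN_j=\int q(1-q)^{j-1}\mu(dq)\ \text{ for all }j\ge1,\qquad\operatorname{Var}N_2=\mathsf EN_2.$$

## 4 Application to the convergent Indian buffet process

By [12, Proposition 3.2], the CIBP is obtained by drawing $K\sim\mathrm{Poisson}(\gamma)$, then i.i.d. frequencies $\theta_1,\dots,\theta_K$ from $F=\mathrm{Beta}(\alpha,\kappa+1)$, and then independent Bernoulli entries. So it equals $\mathrm{PA}(\gamma F\otimes\delta_1)$, and Ohn's Poisson law is this special case of Corollary 2.2.

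The means (1.1) equal $\gamma\int q(1-q)^{j-1}dF$. By Corollary 3.2, *the CIBP is the only exchangeable buffet process whose numbers of new dishes are Poisson with means (1.1)*. Any rule for old dishes that changes the law of the process destroys exchangeability, even if it uses the entire history and makes the choices dependent. The same conclusion holds for the IBPs of [8, 15, 14], with $\mu$ the Lévy measure of the beta or stable-beta process.

The next example shows that Corollary 2.2 reaches beyond frequency models. It also shows that independent increments alone would not suffice in Theorem 3.1.

**Proposition 4.1.** *There is an exchangeable allocation that is not a frequency model, but for which $(K_p)_{p\ge1}$ has the same law as under $\mathrm{CIBP}(\gamma,\alpha,\kappa)$.*

*Proof.* Modify the construction above only on the event $D=\{K=2,\ \theta_1>1/2,\ \theta_2>1/2\}$. On $D$, draw the rows independently from $\{00,01,10,11\}$ with probabilities
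$$p_{00}=(1-\theta_1)(1-\theta_2),\qquad p_{01}=p_{10}=(1-\theta_1)\theta_2,\qquad p_{11}=\theta_1-(1-\theta_1)\theta_2>0.$$
The result is exchangeable. Let $\tau_1,\tau_2$ be the first objects with each feature. On $D$,
$$\mathsf P(\tau_1>s,\tau_2>t\mid K,\theta_1,\theta_2)=(1-\theta_1)^{\max(s,t)}(1-\theta_2)^{\min(s,t)}.$$
Under the CIBP this probability is $(1-\theta_1)^s(1-\theta_2)^t$. The two expressions have the same mean given $D$, by symmetry in $(\theta_1,\theta_2)$. So the law of $(K_p)$ is unchanged.

On $D$ both features have frequency $\theta_1$. The objects with neither feature have frequency $p_{00}$, which a.s. differs from $(1-\theta_1)^2$. This cannot happen in a frequency model. ∎

## 5 Proofs for Section 3

### 5.1 Proof of Theorem 3.1

Palm calculus is used for frequency models in [9, 2]. Here we first use it to prove that the features are conditionally independent. Note that, for each $s$, the buffet property makes $(N_j)_{j>s}$ independent of $(K^s_S)_S$.

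**Step 0: reduction to finite moments.** In case (a), pass to the equivalent probability measure with density proportional to $2^{-K_\infty}$. Since $K_\infty-K_n$ is independent of $(K^n_S)_S$, the law of these counts is reweighted by a constant times $\prod_S2^{-K^n_S}$. This weight is symmetric and factorizes, so all hypotheses are preserved. Under the new measure, $K_\infty$ has all moments.

Suppose the new law is $\mathrm{PA}(\tilde\nu)$. Undoing the change of measure weights the Poisson process by the integrable product $\prod_{(q,m)}2^m$. The result is $\mathrm{PA}(\nu)$ with the finite measure $d\nu=2^md\tilde\nu$. So in case (a) we may assume $\mathsf EK_\infty^2<\infty$.

In both cases the features are the sets $B_a$, $a\in\mathcal A$, and $0<q_a<1$. Sums below run over $\mathcal A$. Put $\mu=\mathsf E\sum_a\delta_{q_a}$ and
$$\lambda_j=\mathsf EN_j=\int q(1-q)^{j-1}d\mu<\infty.$$

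**Step 1: a Palm identity.** Adjoin a further row $X_0$, conditionally independent with law $Q$. Let $\Xi^*$ be the allocation generated by $X_1,X_2,\dots$, with each feature marked by the indicator that its label lies in $X_0$.

For $b\in\mathcal A$, let $Q_b^0=Q(\cdot\mid b\notin X)$ and $Q^1_b=Q(\cdot\mid b\in X)$. Let $\mathsf E_{Q,b}$ denote expectation when the rows are independent, with $X_0\sim Q_b^1$ and $X_j\sim Q_b^0$ for $j\ge1$. We claim that, for measurable $f,\Phi\ge0$,
$$\mathsf E\sum_bf(q_b)u^{m(B_b)}\,\mathsf E_{Q,b}\Phi(\Xi^*)=\Big(\mathsf E\sum_bf(q_b)u^{m(B_b)}\Big)\,\mathsf E\Phi(\Xi^*).\tag{5.1}$$
The claim is for $u=1$. In case (a) it is also for $u\in(0,1)$, provided $\Phi$ ignores the marks.

First let $\Phi\in[0,1]$ depend only on the features meeting $[s]$, through their marks and their intersections with $[s]$. For $t\ge s$, let $\Phi_t$ be its value when $X_{t+1}$ replaces $X_0$. Then $\mathsf E\Phi_t=\mathsf E\Phi$.

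Moreover, $\Phi_t$ is independent of $N_{t+1}u^{K_\infty-K_s}$, where $1^\infty=1$. For $u=1$ this holds because $\Phi_t$ is a function of $(K^{t+1}_S)_{S\ne\{t+1\}}$. For $u<1$ it holds because $\Phi_t$ is a function of $(K^s_S)_S$.

Write $N_{t+1}=\sum_b\mathbf 1(b\notin X_1\cup\dots\cup X_t,\ b\in X_{t+1})$ and condition on $Q$. This gives
$$\mathsf E\big[N_{t+1}u^{K_\infty-K_s}\Phi_t\big]=\mathsf E\sum_bq_b(1-q_b)^tu^{m(B_b)}\,\mathsf E_{Q,b}\big[u^{K_\infty-K_s}\Phi\big].$$
For $u<1$ we used that sampling from $Q$ produces $|\mathcal A|$ features, while sampling from $Q_b^0$ produces $|\mathcal A|-m(B_b)$.

By the independence just noted, the right side equals $\mathsf E\Phi$ times its value for $\Phi=1$, for every $t\ge s$. Finite measures on $[0,1]$ are determined by their moments, and $q(1-q)^s>0$ on $(0,1)$. So in this equality we may replace $q_b(1-q_b)^t$ by $f(q_b)$.

Now let $s\to\infty$ with $\Phi$ fixed. Monotone convergence gives (5.1) for such $\Phi$. A monotone class argument extends it to all $\Phi$, first for $\mu$-integrable $f$ and then for all $f\ge0$.

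**Step 2: pairs of features.** For an ordered pair $a\ne b$, write
$$r=Q_b^0(a\in X),\qquad r'=Q^1_b(a\in X),\qquad\text{so that}\quad q_a=(1-q_b)r+q_br'.$$
We have $r=0$ exactly when $B_a\subseteq B_b$. Under $\mathsf E_{Q,b}$, the features of $\Xi^*$ correspond to the labels $a$ with $r>0$. Such a feature has frequency $r$, and has mark $1$ with probability $r'$.

Apply (5.1) with $u=1$. Take $\Phi$ to be the sum of $\varphi(q(B))$ first over all features, and then over those with mark $1$. For $f,\varphi\ge0$ we obtain
$$\begin{aligned}\mathsf E\sum_{a\ne b,\ r>0}f(q_b)\varphi(r)&=\int f\,d\mu\int\varphi\,d\mu,\\ \mathsf E\sum_{a\ne b,\ r>0}f(q_b)\varphi(r)\,r'&=\int f\,d\mu\int q\,\varphi(q)\,d\mu.\end{aligned}\tag{5.2}$$
Thus a single factor $r'$ may be replaced by $r$ in such sums.

**Step 3: nested features are equal.** In case (a), (5.2) gives
$$\mathsf E\sum_{r>0}q_a=\mathsf E\sum_{r>0}r=\mu((0,1))\,\lambda_1=\mathsf E\sum_{r>0}q_b<\infty.$$
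The sum of $q_b-q_a$ over all ordered pairs is zero. Hence $\mathsf E\sum_{r=0}(q_b-q_a)=0$. Every term is nonnegative, so $B_a\subseteq B_b$ implies $q_a=q_b$, and therefore $B_a=B_b$.

In case (b), (5.2) gives
$$\mathsf E[N_2(N_2-1)]=\mathsf E\sum_{a\ne b}(1-q_b)(1-r)\,q_br'=\lambda_2^2+\mathsf E\sum_{r=0}(1-q_b)q_a.$$
The left side equals $\lambda_2^2$ by assumption. So there are no nested pairs at all.

In both cases the pairs with $r>0$ are those with $B_a\ne B_b$. This set of pairs is symmetric in $a$ and $b$.

**Step 4: pairwise independence.** Let $W_{ab}=q_b\,Q(a\in X,b\notin X)=q_b(1-q_b)r$. By symmetry and (5.2),
$$\mathsf E\sum_{r>0}W_{ba}=\mathsf E\sum_{r>0}W_{ab}=\lambda_2\lambda_1.$$
Put $d=r'-r$, so that $q_a=r+q_bd$. Then
$$W_{ba}=q_aq_b(1-r')=q_br(1-r)+q_bd\,[q_b(1-r)-r]-q_b^2d^2.$$
By (5.2), the first term has expected sum $\lambda_1\lambda_2$. The second is bounded in absolute value by $q_b(r+r')$, whose expected sum is $2\lambda_1^2<\infty$. Its own expected sum is then zero, by (5.2).

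It follows that $\mathsf E\sum_{r>0}q_b^2d^2=0$. Hence, almost surely,
$$B_a\ne B_b\quad\Longrightarrow\quad r=r'=q_a.\tag{5.3}$$

**Step 5: mutual independence.** Under the original law, equal features of $\Xi^*$ a.s. have equal marks. By (5.1), the same is true under $\mathsf E_{Q,b}$, for almost every $Q$ and all $b$.

Suppose that $B_a$ and $B_{a'}$ differ from $B_b$, and that the events $\{a\in X\}$ and $\{a'\in X\}$ agree $Q_b^0$-a.s. Then they also agree $Q_b^1$-a.s., and hence $Q$-a.s. Combining this with (5.3), we obtain the following fact.

> (∗) Replacing $Q$ by $Q_b^0$ deletes the copies of $B_b$, preserves all other frequencies, and keeps the remaining unequal features unequal.

Let $I_k$ be the event that, for any $k$ pairwise unequal features $B^1,\dots,B^k$, the set of objects with none of them has frequency $\prod_i(1-q(B^i))$. Clearly $\mathsf P(I_1)=1$.

Suppose $\mathsf P(I_k)=1$. By (5.1), $I_k$ also holds a.s. under $\mathsf E_{Q,b}$, for almost every $Q$ and all $b$. For pairwise unequal $B_{a_1},\dots,B_{a_k},B_b$, fact (∗) gives
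$$Q(a_1,\dots,a_k,b\notin X)=(1-q_b)\,Q_b^0(a_1,\dots,a_k\notin X)=(1-q_b)\prod_i(1-q_{a_i}).$$
So $\mathsf P(I_{k+1})=1$. By induction, unequal features are mutually independent under $Q$.

**Step 6: the Poisson process.** Let $\Psi$ have one point $(q,m)$ for each class of $m$ equal features with frequency $q$, and let $\nu=\mathsf E\Psi$. Then $\int mq\,d\nu=\lambda_1$, so $\nu\in\mathcal M$. By Step 5, given $\Psi$ the allocation is generated as in Definition 2.

By Step 3, $m(B_b)$ is the size of the class of $B_b$. Apply (5.1) to functions $\Phi$ of $\Psi$ and use (∗):
$$\mathsf E\sum_{(q,m)\in\Psi}mu^mf(q)\,\Phi(\Psi-\delta_{(q,m)})=\int mu^mf(q)\,d\nu\ \ \mathsf E\Phi(\Psi).$$
In case (a), compare coefficients of $u^m$. In case (b) only $m=1$ occurs, and $u=1$ suffices. Extending from product functions, we get
$$\mathsf E\sum_{x\in\Psi}H(x,\Psi-\delta_x)=\int\mathsf EH(x,\Psi)\,\nu(dx)$$
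for all measurable $H\ge0$. By Mecke's theorem [10, Theorem 4.1], a point process satisfying this identity with $\sigma$-finite $\nu$ is Poisson with intensity $\nu$; see also [5, Chapter 13]. Hence $\Xi\sim\mathrm{PA}(\nu)$. In case (a), the total mass of $\nu$ is at most $\mathsf EK_\infty<\infty$. ∎

### 5.2 Proof of Corollary 3.2

By (1.3), $\mathrm{PA}(\mu\otimes\delta_1)$ has the stated properties. Conversely, let $\Xi$ have them, and put $\rho=\mathsf E\sum_{B\ni1}\delta_{q(B)}$.

By exchangeability, $N_j$ has the law of the number of features that contain $1$ and miss $\{2,\dots,j\}$. Conditioning on $Q$ and $X_1$ gives $\mathsf EN_j=\int(1-q)^{j-1}d\rho$. Uniqueness of moments then yields $\rho(dq)=q\,\mu(dq)$.

So $\rho$ has no atom at $0$ or $1$, and by exchangeability there are a.s. no singleton or universal features. Theorem 3.1(b) gives $\Xi\sim\mathrm{PA}(\mu'\otimes\delta_1)$ for some $\mu'$. Since $q\,\mu'(dq)=\rho(dq)$, we have $\mu'=\mu$. ∎

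## 6 Conclusion

The Poisson law of the CIBP needs neither beta frequencies nor conditionally independent features. With finitely many features, none of them universal, exchangeability and independent increments force a compound Poisson law. That law is Poisson exactly when no feature is contained in another. For the increments after the first, the compound Poisson form persists at every sublogarithmic growth rate and can fail at every logarithmic one. We have not classified the allocations with independent increments that violate (2.1); Proposition 2.4 gives one sharp constraint on them.
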